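\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,bm,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Vb}{V^{\mathrm{blind}}}
\newcommand{\Va}{V^{\mathrm{aware}}}

\begin{document}
\title{An Area Law for Queue Length Regret:\\ The Exact Price of Ignoring the Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter serving a queue over arbitrarily varying channels can keep its queue length regret small without ever looking at the queue, by running a weakly adaptive learning algorithm. We ask how much such a \emph{queue-blind} scheduler loses, and answer exactly for two channels when slots can be shared and both rates are observed. Over $T$ slots, the minimax regret of queue-blind policies is $\sqrt{T/2}-1/2+o(1)$. This is asymptotically $\sqrt{\pi}$ times the regret of the best queue-aware policy, which only needs to know when the queue is empty. More generally, regrets $c_1$ and $c_2$ against the two channels are achievable if $2c_1c_2\geq T$, and only if $2c_1c_2+c_1+c_2\geq T$. The reason is geometric: up to a boundary term, the set of safe states loses area $1/2$ in every slot, whatever its shape. When the horizon is unknown, the optimal bound at time $t$ is $\gamma\sqrt t$ for an explicit constant $\gamma\approx0.7812$. These results also determine the minimax regret over all sub-intervals for prediction with two experts. As the number of channels grows, the ratio between the blind and aware values tends to one.
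\end{abstract}

\section{Introduction}\label{intro}
A scheduler that is learning which channel to use has two sources of information: the rates it has measured and the state of its own queue. In the stochastic queueing bandit model \cite{krishnasamy}, the second source is known to matter. Watching for empty periods reduces the cumulative queue length regret from logarithmic to bounded \cite{stahlbuhk}. For adversarial inputs, the link between queue lengths and regret goes back to Walton \cite{walton}. Krishnakumar and Sinha \cite{ks} bounded the queue length regret by the \emph{weakly adaptive} regret, i.e., the largest regret on any sub-interval of the horizon. This gives policies that never consult the queue. With $N$ channels and $T$ slots, their bounds are $\tilde O(\sqrt N T^{3/4})$ under bandit feedback and $\sqrt{2NT}$ under full information. Lee and Kim \cite{leekim} improved the bandit bound to $\tilde O(\sqrt{NT})$ with a policy that does consult the queue. These bounds do not tell us whether anything is lost by ignoring it.

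Under full information both kinds of policy attain the order $\sqrt T$, so the question calls for exact minimax values. For the ordinary regret with two experts, such values are known. Cover \cite{cover} solved the fixed-horizon problem, Koolen \cite{koolen} found all achievable pairs of regrets, and Harvey, Liaw, Perkins and Randhawa \cite{hlpr} solved the problem with an unknown horizon. Regret on sub-intervals has also been studied at length \cite{hw,hazan,daniely}. Its exact value is known for the mix loss \cite{adamskiy}, and an amortized variant is treated in \cite{pp}. For linear gains, however, the best bounds we know of for two experts are Cover's lower bound, about $0.399\sqrt T$, and the upper bound $\sqrt T$ of online gradient descent (\cite[Theorem 1]{ks}, applied to centered gains).

This paper closes that gap. Our contributions are as follows; see also Table \ref{summary}.
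\begin{enumerate}
\item We show that queue-blind scheduling is equivalent to minimizing weakly adaptive regret, while queue-aware scheduling is equivalent to minimizing ordinary regret (Theorem \ref{reduction}).
\item For two channels, we give an exactly optimal queue-blind policy. Its achievable regret pairs are bounded by a hyperbola (Theorem \ref{area}), and its minimax regret is $\sqrt{T/2}-1/2+o(1)$ (Theorem \ref{value}).
\item We find the optimal constant when the horizon is unknown (Theorem \ref{anytime}).
\item For many channels, we show that the price of ignoring the queue vanishes when all channels are treated alike, while the hyperbola persists when one is favored (Theorem \ref{many}).
\end{enumerate}
Our policies are for the full-information setting of \cite[Theorem 1]{ks}. Our lower bounds hold in the bandit setting of \cite{ks} as well, but we do not claim that they are tight there.

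\begin{table*}[t]
\centering
\begin{tabular}{llll}
\toprule
Objective & Queue-aware & Queue-blind (\textbf{this work}) & Limiting ratio\\
\midrule
Minimax regret, known horizon & $\sqrt{T/(2\pi)}+o(1)$ & $\sqrt{T/2}-1/2+o(1)$ & $\sqrt\pi\approx1.772$\\
Regret at every $t$, unknown horizon & $\approx0.6535\sqrt t$ & $\approx0.7812\sqrt t$ & $\approx1.195$\\
Regret to channel 2, given regret $\leq1$ to channel 1 & $O(\sqrt{T\ln T})$ & between $(T-1)/3$ and $T/2$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Optimal queue length regret with two channels. The queue-aware column follows from Theorem \ref{reduction} and \cite{cover,hlpr,koolen}.}
\label{summary}
\end{table*}

\section{Problem Formulation}\label{model}
In slot $t$, an amount $A(t)\geq0$ of data arrives and the channels offer rates $\bm S(t)\in[0,1]^N$. Before seeing $\bm S(t)$, a deterministic policy $\pi$ splits the slot among the channels according to a probability vector $\bm p(t)$. Starting from $Q^\pi(0)=0$, the queue evolves as
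\begin{equation}\label{lindley}
Q^\pi(t)=\big(Q^\pi(t-1)+A(t)-\langle\bm S(t),\bm p(t)\rangle\big)^+ .
\end{equation}
The arrivals and the rates, together called the \emph{input}, are arbitrary.

\paragraph*{Feedback model} The vector $\bm S(t)$ is revealed at the end of slot $t$. This is natural when slots can be shared, since an arbitrarily small share suffices to probe a channel. A policy is \emph{queue-blind}, or simply blind, if $\bm p(t)$ depends only on $\bm S(1),\dots,\bm S(t-1)$. A \emph{queue-aware} policy may also use $A(1),\dots,A(t)$, and hence all past queue lengths.

\subsection*{Performance metric: Regret Budgets}
Let $Q^i(t)$ be the queue length obtained by always using channel $i$. A policy \emph{meets the budget} $\bm c\in\mathbb R_+^N$ if, for every input,
\[
Q^\pi(t)-Q^i(t)\leq c_i\qquad\forall\, t\in[T],\ i\in[N].
\]
Let $\Vb_N(T)$ and $\Va_N(T)$ be the infimum of all $c$ such that a policy of the given kind meets $(c,\dots,c)$. These are the minimax values of the queue length regret $\max_{t\leq T}\max_i(Q^\pi(t)-Q^i(t))$ of \cite{ks}.

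\paragraph*{Remark (Bandit feedback)} Consider a randomized blind policy, for instance one that uses and observes a single channel per slot. On a fixed input, its mean allocation in slot $t$ depends only on the past rates, and so defines a deterministic blind policy $\bar\pi$. The queue length is a convex function of the allocations, so $\E Q^\pi(t)\geq Q^{\bar\pi}(t)$. Hence all our lower bounds for blind policies apply to $\E Q^\pi(t)-Q^i(t)$ in the model of \cite{ks}.

\paragraph*{Notation} Throughout, $\epsilon,\epsilon_1,\epsilon_2,\dots$ are independent uniform signs, and $B_n=\epsilon_1+\dots+\epsilon_n$. Positive parts of vectors are taken coordinatewise.

\section{Two Exact Reductions}
Let $r_i(t)=S_i(t)-\langle\bm S(t),\bm p(t)\rangle$, and define
\begin{equation}\label{virtual}
\bm R(t)=\big(\bm R(t-1)+\bm r(t)\big)^+,\qquad\bm R(0)=\bm0 .
\end{equation}
By induction, $R_i(t)=\max_{0\leq s\leq t}\sum_{\tau=s+1}^t r_i(\tau)$. Thus $\max_{t\leq T}\max_iR_i(t)$ is the weakly adaptive regret. The upper bound in part (a) below is the reduction of \cite{ks}, and restarting in each busy period, as in part (b), is used in \cite{leekim}. We need the further fact that neither step loses anything.

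\begin{theorem}\label{reduction}
(a) Fix a blind policy, a rate sequence and a channel $i$. Then $Q^\pi(t)-Q^i(t)\leq R_i(t)$ for all arrivals. Equality holds for all $t$ when $A(t)\equiv S_i(t)$.

(b) Let $T\leq\infty$ and let $c_i(t)\geq0$ be nondecreasing in $t$. A queue-aware policy can guarantee $Q^\pi(t)-Q^i(t)\leq c_i(t)$ for all $i$ and $t\leq T$ if and only if some blind policy guarantees $\sum_{\tau\leq t}r_i(\tau)\leq c_i(t)$ for all $i$ and $t\leq T$. In that case it suffices to observe when the queue is empty.
\end{theorem}
\begin{IEEEproof}
(a) Since $y^+-z^+\leq(y-z)^+$, we have
\[
Q^\pi(t)-Q^i(t)\leq\big(Q^\pi(t-1)-Q^i(t-1)+r_i(t)\big)^+,
\]
and the inequality follows by induction. If $A(t)\equiv S_i(t)$, then $Q^i\equiv0$ and \eqref{lindley} is the $i$th coordinate of \eqref{virtual}.

(b) Given a queue-aware policy, feed it $A(t)\equiv1$. Its allocations then depend only on the rates. No queue is ever truncated at zero, so $Q^\pi(t)-Q^i(t)=\sum_{\tau\leq t}r_i(\tau)$.

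Conversely, restart the given blind policy whenever the queue is empty. If $s\leq t$ is the last time with $Q^\pi(s)=0$, then
\begin{align*}
Q^\pi(t)&=\textstyle\sum_{\tau=s+1}^t\big(A(\tau)-\langle\bm S(\tau),\bm p(\tau)\rangle\big),\\
Q^i(t)&\geq\textstyle\sum_{\tau=s+1}^t\big(A(\tau)-S_i(\tau)\big).
\end{align*}
The difference is at most the regret of the current run, which has lasted at most $t$ slots, and hence at most $c_i(t)$.
\end{IEEEproof}

\section{An Optimal Blind Policy for Two Channels}\label{two}
Let $N=2$. Write $p(t)$ for the share of channel 1 and $x(t)=S_1(t)-S_2(t)\in[-1,1]$. Then
\[
\bm r(t)=x(t)\,\bm v_{p(t)},\qquad\bm v_p:=(1-p,\,-p).
\]
Call $\Phi:\mathbb R^2\to\mathbb R$ a \emph{potential} if it is convex, nondecreasing in each coordinate, and satisfies $\Phi(\bm R+s\bm1)=\Phi(\bm R)+s$ for all real $s$. Its average $\bar\Phi(\bm R):=\E\,\Phi(\bm R+\epsilon\bm e_1)$, where $\bm e_1=(1,0)$, is again a potential. The first lemma is Cover's equalization step \cite{cover}.

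\begin{lemma}\label{step}
Let $\Phi$ be a potential. Then $\E\,\Phi(\bm R+\epsilon\bm v_p)=\bar\Phi(\bm R)$ for every $p$, and
\[
\min_{p\in[0,1]}\ \max_{|x|\leq1}\ \Phi(\bm R+x\bm v_p)=\bar\Phi(\bm R).
\]
The minimum is attained at $p=\frac12\big(\Phi(\bm R+\bm e_1)-\Phi(\bm R-\bm e_1)\big)$.
\end{lemma}
\begin{IEEEproof}
We have $\Phi(\bm R+x\bm v_p)=\Phi(\bm R+x\bm e_1)-px$, which gives the first claim. This expression is convex in $x$, so it is largest at $x=1$ or $x=-1$. The stated $p$ makes these two values equal. It lies in $[0,1]$ because $\bm R-\bm e_1\leq\bm R+\bm e_1\leq\bm R-\bm e_1+2\cdot\bm1$.
\end{IEEEproof}

\paragraph*{The queue-aware value} Put $\Phi_0(\bm R)=\max(R_1-c_1,R_2-c_2)$. Applying Lemma \ref{step} $T$ times shows that the minimax value of $\Phi_0(\sum_{t\leq T}\bm r(t))$ is $\E\max(B_T-c_1,-c_2)$. A guarantee at time $T$ also holds at earlier times, since the remaining $x(t)$ may be zero. By Theorem \ref{reduction}(b), a queue-aware policy can therefore meet $(c_1,c_2)$ if and only if
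\begin{equation}\label{awarefrontier}
\E\,|B_T+c_2-c_1|\leq c_1+c_2 .
\end{equation}
This is the frontier of \cite{cover,koolen}. In particular,
\begin{equation}\label{awarevalue}
\Va_2(T)=\tfrac12\E|B_T|=\sqrt{T/(2\pi)}+o(1).
\end{equation}

A blind policy must also cope with the truncation in \eqref{virtual}. We will see that this replaces the free walk $B_n$ by a walk $X_n$ confined between two walls at $-h_n$ and $w_n$. Each wall moves \emph{inward} by the expected amount by which it pushes the walk. Algorithm \ref{alg} computes the law of this walk offline and then uses it, in reverse time, to perturb the comparison of $R_1$ with $R_2$.

\begin{algorithm}
\caption{\textsc{Scheduling with a Confined Walk}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} Horizon $T$, budgets $c_1,c_2\geq0$
\State \textbf{Initialization:} $w_0=c_1$, $h_0=c_2$, $X_0=c_1-c_2$
\For{$n=1,\dots,T$} \Comment{offline}
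\State $Y_n=X_{n-1}+\epsilon_n$
\State If $\E Y_n^+>w_{n-1}$, stop: step $n$ \emph{fails}
\State $w_n=\max\{u:\E\max(u,Y_n)=w_{n-1}\}$
\State $h_n=\max\{u:\E\max(u,-Y_n)=h_{n-1}\}$
\State $X_n=\min\big(w_n,\max(-h_n,Y_n)\big)$
\EndFor
\For{$t=1,\dots,T$} \Comment{online}
\State With $U\sim\mathrm{Unif}[-1,1]$ independent of the walk, set
\[
p(t)=\Prob\big(X_{T-t}+U\leq R_1(t-1)-R_2(t-1)\big)
\]
\State Observe $\bm S(t)$ and update $\bm R(t)$ by \eqref{virtual}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph*{Remark (Computational Complexity)} The values of $X_n$ lie in $[-c_2,c_1]$ and in at most $2n+1$ cosets of $\mathbb Z$. For budgets of order $\sqrt T$, each law has $O(T^{3/2})$ atoms, and the whole algorithm takes $O(T^{5/2})$ arithmetic operations.

\begin{theorem}[Area law]\label{area}
A blind policy can meet $(c_1,c_2)$ if and only if no step of Algorithm \ref{alg} fails, and in that case Algorithm \ref{alg} meets it. This happens
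\begin{align*}
&\text{whenever}&2c_1c_2&\geq T,\\
&\text{and only if}&2c_1c_2+c_1+c_2&\geq T.
\end{align*}
\end{theorem}

The proof uses two lemmas. The first identifies the safe states. Let $K_n$ be the set of $\bm R\in\mathbb R^2$ such that, from the state $\bm R^+$, some policy keeps \eqref{virtual} in $[0,c_1]\times[0,c_2]$ initially and for $n$ more slots. Then $K_0=\{\Phi_0\leq0\}$, and
\begin{equation}\label{dp}
\bm R\in K_n\iff\exists p\ \forall x:\ \bm R^++x\bm v_p\in K_{n-1}.
\end{equation}
(Taking $x=0$ shows that the right side also forces $\bm R^+\in K_0$.) If the first $n$ steps succeed, define
\begin{gather*}
\alpha_n=(Y_n-w_n)^+,\qquad\beta_n=(-h_n-Y_n)^+,\\
\Phi_n(\bm R)=\E\max(R_1,R_2+X_n)-w_n .
\end{gather*}
Thus $X_n=Y_n-\alpha_n+\beta_n$. Each $\Phi_n$ is a potential, and for $n=0$ the formula agrees with the earlier definition.

\begin{lemma}\label{safe}
Suppose that the first $n-1$ steps succeed. If step $n$ fails, then $K_n=\emptyset$. Otherwise $w_n,h_n\geq0$ are well defined,
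\begin{equation}\label{means}
\begin{gathered}
\E\alpha_n=w_{n-1}-w_n,\qquad\E\beta_n=h_{n-1}-h_n,\\
\E X_n=w_n-h_n,
\end{gathered}
\end{equation}
and $K_n=\{\Phi_n\leq0\}\ni\bm0$.
\end{lemma}
\begin{IEEEproof}
By induction, $\E Y_n=\E X_{n-1}=w_{n-1}-h_{n-1}$ and $K_{n-1}=\{\Phi_{n-1}\leq0\}$. Lemma \ref{step} and \eqref{dp} give $K_n=\{\bm R:\bar\Phi_{n-1}(\bm R^+)\leq0\}$, where
\begin{align*}
\bar\Phi_{n-1}(\bm R)&=\E\max(R_1,R_2+Y_n)-w_{n-1}\\
&=\E\max(R_1-Y_n,R_2)-h_{n-1}.
\end{align*}
Step $n$ fails exactly when $\bar\Phi_{n-1}(\bm0)>0$, and then $K_n=\emptyset$ by monotonicity.

Otherwise $\bm0\in K_n$. The functions $\bar\Phi_{n-1}(u,0)$ and $\bar\Phi_{n-1}(0,u)$ are continuous, nondecreasing, nonpositive at $u=0$ and unbounded above. So they have largest zeros, which are nonnegative, and these are $w_n$ and $h_n$. Their defining equations are the first two identities in \eqref{means}, and the third follows. In particular, $\Phi_n(\bm R)=\E\max(R_1-X_n,R_2)-h_n$.

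It remains to show that the conditions $\bar\Phi_{n-1}(\bm R^+)\leq0$ and $\Phi_n(\bm R)\leq0$ are equivalent. Each implies $R_1\leq w_n$ and $R_2\leq h_n$, so assume these inequalities.

If $\bm R\geq\bm0$, then $d=R_1-R_2$ lies in $[-h_n,w_n]$, so $\max(d,Y_n)=\max(d,X_n)+\alpha_n$. Taking expectations gives $\bar\Phi_{n-1}(\bm R)=\Phi_n(\bm R)$. In particular, both functions vanish at $(w_n,0)$ and at $(0,h_n)$. If instead $\bm R$ has a negative coordinate, then $\bm R$ and $\bm R^+$ both lie below one of these two points, and both conditions hold.
\end{IEEEproof}

The sets $K_n$ become complicated polygons, but one number attached to them evolves simply. Define
\[
a_n=w_n^2+h_n^2-\E X_n^2 .
\]
Then $a_0=2c_1c_2$, and $a_n\geq0$ because $-h_n\leq X_n\leq w_n$.

\begin{lemma}\label{decay}
Suppose that the first $n-1$ steps succeed. If $a_{n-1}\geq1$, then step $n$ succeeds. Whenever it succeeds,
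\begin{equation}\label{law}
a_n=a_{n-1}-1+\Var\alpha_n+\Var\beta_n,
\end{equation}
where $\Var\alpha_n\leq w_{n-1}-w_n$ and $\Var\beta_n\leq h_{n-1}-h_n$.
\end{lemma}
\begin{IEEEproof}
Since $\E Y_n^2=\E X_{n-1}^2+1$, we have
\begin{equation}\label{minusone}
a_{n-1}-1=w_{n-1}^2+h_{n-1}^2-\E Y_n^2 .
\end{equation}
If step $n$ fails, then $\E Y_n^+>w_{n-1}$. As $\E Y_n=w_{n-1}-h_{n-1}$, also $\E Y_n^->h_{n-1}$. Hence
\[
\E Y_n^2\geq(\E Y_n^+)^2+(\E Y_n^-)^2>w_{n-1}^2+h_{n-1}^2,
\]
and so $a_{n-1}<1$. If step $n$ succeeds, then by \eqref{means},
\begin{align*}
Y_n^2&=X_n^2+2w_n\alpha_n+\alpha_n^2+2h_n\beta_n+\beta_n^2,\\
w_{n-1}^2&=w_n^2+2w_n\E\alpha_n+(\E\alpha_n)^2,\\
h_{n-1}^2&=h_n^2+2h_n\E\beta_n+(\E\beta_n)^2 .
\end{align*}
Substituting these into \eqref{minusone} gives \eqref{law}. Finally, $Y_n\leq w_{n-1}+1$ implies $0\leq\alpha_n\leq1+\E\alpha_n$. Therefore $\E\alpha_n^2\leq(1+\E\alpha_n)\E\alpha_n$, that is, $\Var\alpha_n\leq\E\alpha_n$. The same argument applies to $\beta_n$.
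\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{area}]
By Theorem \ref{reduction}(a), a blind policy can meet $(c_1,c_2)$ if and only if $\bm0\in K_T$. By Lemma \ref{safe}, this holds if and only if no step fails. In that case, the share $p(t)$ in Algorithm \ref{alg} is the minimizer of Lemma \ref{step} for $\Phi_{T-t}$ at $\bm R(t-1)$. By induction, $\bm R(t)\in K_{T-t}\subseteq K_0$ for all $t\leq T$, so the budget is met.

Suppose $2c_1c_2\geq T$. If $n\leq T$ and the first $n-1$ steps succeed, then \eqref{law} gives $a_{n-1}\geq T-(n-1)\geq1$, so step $n$ succeeds too. Conversely, by Lemma \ref{decay}, each successful step lowers the nonnegative quantity $a_n+w_n+h_n$ by at least one. Its initial value is $2c_1c_2+c_1+c_2$.
\end{IEEEproof}

\paragraph*{Remark (Geometry)} Integrating along the lines $R_1-R_2=d$ shows that $a_n/2$ is the area of $K_n\cap\mathbb R_+^2$. By \eqref{dp}, the boundary of $K_n$ in the quadrant is traced by the midpoint of a chord of $\ell_1$-length $2$ sliding along the boundary of $K_{n-1}$. Holditch's theorem \cite{holditch} says that a sliding Euclidean chord cuts off an area that does not depend on the curve. Identity \eqref{law} is an $\ell_1$ version, with the two variances accounting for the axes. It is also a discrete analogue of the constant rate at which curve shortening removes area \cite{gage}. Games whose safe sets move by curvature were studied by Kohn and Serfaty \cite{kohn}, and related equations for ordinary regret appear in \cite{drenska}.

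\paragraph*{Corollary} Suppose that the queue may never exceed that of a default channel 1 by more than one unit. A blind policy then has worst-case regret at least $(T-1)/3$ against channel 2. A queue-aware policy achieves $1+\sqrt{2T\ln T}$, by \eqref{awarefrontier} and Hoeffding's inequality. For ordinary regret, a product lower bound of order $T$ was known for a restricted class of algorithms, and other algorithms escape it \cite{evendar}. No blind policy escapes the bound of Theorem \ref{area}.

For equal budgets, the necessary condition in Theorem \ref{area} is accurate even in the constant term.

\begin{theorem}\label{value}
For every $T\geq1$,
\[
\sqrt{T/2+1/4}-1/2\ \leq\ \Vb_2(T)\ \leq\ \sqrt{T/2}.
\]
As $T\to\infty$,
\[
\Vb_2(T)=\sqrt{\frac T2}-\frac12+o(1),\qquad\frac{\Vb_2(T)}{\Va_2(T)}\to\sqrt\pi .
\]
\end{theorem}
\begin{IEEEproof}
The two bounds are Theorem \ref{area} with $c_1=c_2=c$, and the ratio follows from \eqref{awarevalue}. For the constant term, run the offline recursion until it fails, and let $M$ be the number of successful steps. Lemma \ref{decay} gives $a_M<1$. By \eqref{law} and symmetry,
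\[
M>2c^2-1+2\sum_{n=1}^M\Var\alpha_n .
\]
Lemma \ref{overshoot} in the Appendix shows that the sum is at least $c-o(c)$. Hence $M\geq2(c+1/2)^2-o(c)$. For any fixed $\zeta>0$, the choice $c=\sqrt{T/2}-1/2+\zeta$ therefore gives $M\geq T$ for all large $T$.
\end{IEEEproof}

\section{An Optimal Blind Policy for an Unknown Horizon}
We now seek the least $\theta$ for which the regret with two channels can be kept at most $\theta\sqrt t$ at every time $t$. Let
\[
I(z)=\int_0^ze^{y^2/2}\,dy,\qquad F(z)=e^{z^2/2}-zI(z),
\]
so that $F'=-I$. For the ordinary regret with two experts and gains in $[0,1]$, the least such $\theta$ is half the positive zero of $F$, about $0.6535$ \cite{hlpr}. By Theorem \ref{reduction}(b), this is also the queue-aware answer.

For blind policies we borrow the function $F$ and the stopping-time method of \cite{hlpr} (see also \cite{andoni}). What changes is the boundary condition: the safe set must now meet the coordinate axes at right angles. This leads to the equation
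\begin{equation}\label{gamma}
2\gamma I(\gamma)=e^{\gamma^2/2}.
\end{equation}
The function $2zI(z)-e^{z^2/2}$ is increasing for $z>0$, negative at $1/2$ and positive at $1$. So \eqref{gamma} has a unique positive solution, $\gamma\approx0.7812$.

Define
\[
g_t(y)=\frac{\sqrt t\,F(y/\sqrt t)}{I(\gamma)},\qquad u_t(d)=\max_y\big(g_t(y)-|d-y|\big).
\]
The function $g_t$ is even and concave. At $y=\gamma\sqrt t$ it has slope $-1$ and, by \eqref{gamma}, value $\gamma\sqrt t$. Consequently,
\begin{equation}\label{u}
u_t(d)=\begin{cases}g_t(d),&|d|\leq\gamma\sqrt t,\\ 2\gamma\sqrt t-|d|,&|d|\geq\gamma\sqrt t.\end{cases}
\end{equation}
Write $D(t)=R_1(t)-R_2(t)$.

\begin{theorem}\label{anytime}
The blind policy
\[
p(t)=\frac12-\frac{u_t(D(t-1)+1)-u_t(D(t-1)-1)}4
\]
guarantees $Q^\pi(t)-Q^i(t)\leq\gamma\sqrt t$ for all $t\geq1$ and $i=1,2$. Conversely, for every blind policy there are an input and a channel $i$ with
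\[
Q^i\equiv0\qquad\text{and}\qquad\limsup_{t\to\infty}Q^\pi(t)/\sqrt t\geq\gamma .
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{u}, $u_t$ is concave, $1$-Lipschitz and at most $2\gamma\sqrt t-|d|$. Hence
\[
\Psi_t(\bm R)=\tfrac12\big(R_1+R_2-u_t(R_1-R_2)\big)
\]
is a potential, and $\Psi_t(\bm R)\geq\max_iR_i-\gamma\sqrt t$. It vanishes at $(\gamma\sqrt t,0)$ and $(0,\gamma\sqrt t)$. If $\Psi_t(\bm R)\leq0$ and $\bm R$ has a negative coordinate, then $\bm R^+$ lies below one of these points. Thus
\begin{equation}\label{reflect}
\Psi_t(\bm R)\leq0\ \Longrightarrow\ \Psi_t(\bm R^+)\leq0 .
\end{equation}

\emph{Upper bound.} Let $t\geq2$, and let $y$ attain the maximum defining $u_{t-1}(d)$. Lemma \ref{heat} in the Appendix gives
\[
\E u_t(d+\epsilon)\geq\E g_t(y+\epsilon)-|d-y|\geq u_{t-1}(d).
\]
So $\bar\Psi_t\leq\Psi_{t-1}$. Also $\bar\Psi_1(\bm0)=1/2-\gamma<0$. The stated policy is the minimizer of Lemma \ref{step} for $\Psi_t$. Induction and \eqref{reflect} now give $\Psi_t(\bm R(t))\leq0$ for all $t$. Hence $R_i(t)\leq\gamma\sqrt t$, and Theorem \ref{reduction}(a) applies.

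\emph{Lower bound.} Fix a blind policy and $\theta\in(0,\gamma)$. We claim that every finite rate sequence has a continuation on which $\max_iR_i(t)>\theta\sqrt t$ at some later time. Concatenating such continuations with $\theta\uparrow\gamma$ gives $\limsup_tR_i(t)/\sqrt t\geq\gamma$ for some $i$. The arrivals $A(t)=S_i(t)$ then complete the proof.

Suppose the claim fails for some sequence. After lengthening it, we may assume that it has length $s$ and that, on every continuation and for all $t\geq s$,
\begin{equation}\label{contra}
|D(t)|\leq\max_iR_i(t)\leq\theta\sqrt t\leq\gamma\sqrt t-1 .
\end{equation}
Continue with $x(t)=\epsilon_t$ for $t>s$. By monotonicity and Lemma \ref{step}, the conditional mean of $\Psi_t(\bm R(t))$ given the past is at least $\bar\Psi_t(\bm R(t-1))$. By \eqref{contra}, only the first case of \eqref{u} is involved, so Lemma \ref{heat} gives
\[
\bar\Psi_t(\bm R(t-1))\geq\Psi_{t-1}(\bm R(t-1))-Ct^{-3/2}.
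\]
Thus $\Psi_t(\bm R(t))+C\sum_{k\leq t}k^{-3/2}$ is a submartingale for $t\geq s$.

Fix $n>s$, and let $\tau$ be the first $t\geq n$ with $\min_iR_i(t)=0$. The walk $W_t=D(n)+B_t-B_n$ equals $D(t)$ for $n\leq t<\tau$. So \eqref{contra} gives $W_{t\wedge\tau}^2\leq\gamma^2(t\wedge\tau)$ for $t\geq n$. Since $W_t^2-t$ is a martingale, $\E(t\wedge\tau)-n\leq\gamma^2\,\E(t\wedge\tau)$. As $\gamma<1$, it follows that $\E\tau<\infty$.

By \eqref{contra}, $|\Psi_t(\bm R(t))|=O(\sqrt t)$. Optional stopping and dominated convergence therefore yield
\[
\E\,\Psi_\tau(\bm R(\tau))\geq\Psi_s(\bm R(s))-3C .
\]
On the other hand, one coordinate of $\bm R(\tau)$ is zero, and $g_1(\theta)\geq g_1(\gamma)=\gamma$. Hence
\[
\Psi_\tau(\bm R(\tau))\leq\Psi_\tau(\theta\sqrt\tau,0)\leq-\tfrac12(\gamma-\theta)\sqrt n .
\]
For large $n$ the last two displays contradict each other.
\end{IEEEproof}

\section{More Than Two Channels}
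The next result rests on a standard potential argument \cite{cbl}, applied to truncated regrets as in regret matching$^+$ \cite{tammelin}.

\begin{theorem}\label{many}
Let $N\geq2$, $T\geq8\ln(12N)$ and $\Lambda=\sqrt{(T/2)\ln(12N)}$.

(a) We have $\Vb_N(T)\leq\Lambda$. Consequently,
\[
\lim_{N\to\infty}\limsup_{T\to\infty}\Vb_N(T)/\Va_N(T)=1 .
\]

(b) Given $c>0$, let $c^\star$ be the infimum of all $c'$ such that a blind policy meets $(c,c',\dots,c')$. Then
\[
\frac{T-c}{2c+1}\leq c^\star\leq\frac T{2c}+\Lambda .
\]
In particular, $c\,c^\star\sim T/2$ when $1\ll c\ll\sqrt{T/\ln N}$.
\end{theorem}
\begin{IEEEproof}
(a) Put $\eta=\sqrt{8\ln(12N)/T}\leq1$. Choose $p_i(t)$ proportional to $\sinh(\eta R_i(t-1))$, or arbitrarily if $\bm R(t-1)=\bm0$. Let $H_t=\sum_i\cosh(\eta R_i(t))$. We use $\cosh(z^+)\leq\cosh z$ and the identity
\[
\cosh(y+z)=\cosh y+(e^z-1)\sinh y+e^{-y}(\cosh z-1)
\]
with $y=\eta R_i(t-1)$ and $z=\eta r_i(t)$. Hoeffding's lemma gives $\sum_ip_i(t)e^{\eta r_i(t)}\leq e^{\eta^2/8}$. Also $\cosh\eta-1\leq5\eta^2/8\leq5(e^{\eta^2/8}-1)$. Summing over $i$, we obtain
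\[
H_t+5N\leq e^{\eta^2/8}(H_{t-1}+5N).
\]
Since $H_0=N$, this gives $e^{\eta R_i(t)}\leq12Ne^{\eta^2T/8}$, that is, $R_i(t)\leq\Lambda$.

For the limit, note that $\Va_N\leq\Vb_N$. By Theorem \ref{reduction}(b), $\Va_N(T)$ is the ordinary minimax regret with $N$ experts. Its ratio to $\sqrt{(T/2)\ln N}$ tends to one as $T\to\infty$ and then $N\to\infty$ \cite[Sections 2.2 and 3.7]{cbl}.

(b) For the lower bound, give channels $2,\dots,N$ identical rates and apply Theorem \ref{area}. For the upper bound, regard the policy of part (a) as a single virtual channel. Run Algorithm \ref{alg} on channel 1 and this virtual channel with budgets $(c,T/(2c))$. On any interval, the regret against channel $i$ is our regret against the virtual channel plus the regret of the virtual channel against $i$.
\end{IEEEproof}

\section{Numerical Examples}
For short horizons and $c_1=c_2=c$, Algorithm \ref{alg} can be run by hand. If $w_{T-1}\leq1$, then $\E Y_T^+=1/2$, so the last step succeeds exactly when $w_{T-1}\geq1/2$. For $c\in[1/2,1]$ we find $w_1=2c-1$, and $w_2=w_1-1/3$ once $w_1\geq2/3$. For $c\in[1,5/4]$ we find $w_1=c$, $w_2=(4c-2)/3$ and $w_3=(7w_2-3)/5$. This gives the following values.
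\begin{center}
\begin{tabular}{lcccc}
\toprule
$T$&1&2&3&4\\
\midrule
$\Va_2(T)$&$1/2$&$1/2$&$3/4$&$3/4$\\
$\Vb_2(T)$&$1/2$&$3/4$&$11/12$&$61/56$\\
$\sqrt{T/2+1/4}-1/2$&0.366&0.618&0.823&1\\
\bottomrule
\end{tabular}
\end{center}
Ignoring the queue is already costly over two slots.

\section{Conclusion}
With two shared channels, a scheduler that ignores its queue pays a factor $\sqrt\pi$ in minimax regret, and an unbounded factor if it must stay close to a default channel. Knowing when the queue is empty removes the entire loss. The same analysis gives the minimax weakly adaptive regret for two experts, with and without a known horizon. The area law is specific to the plane, and we do not know the exact constant for any fixed $N\geq3$. We also leave open the constant in the model where only one channel is used and observed in each slot.

\section{Appendix}
\begin{lemma}\label{overshoot}
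Let $c_1=c_2=c$, and let $M$ be the number of successful steps before the recursion of Algorithm \ref{alg} fails. Then $\sum_{n\leq M}\Var\alpha_n\geq c-o(c)$ as $c\to\infty$.
\end{lemma}
\begin{IEEEproof}
The idea is that the wall moves slowly, so nearly all of its pushing is done in pushes of size close to one.

By symmetry, $w_n=h_n$ and $X_n$ has a symmetric law. Hence $w_n^2\leq a_n\leq2w_n^2$, and Lemma \ref{decay} gives $w_M<1$ and $w_{n-1}^2\leq2w_n^2+1$. Fix integers $1\leq m\leq L$ and let $c>2L$. Let $n_\star$ be the last index with $w_{n_\star}>2L$. Then $n_\star<M$ and $w_{n_\star}\leq3L$. All indices below are at most $n_\star$.

Put $\delta_n=w_{n-1}-w_n=\E\alpha_n$, and let $G_n=w_n-X_n\geq0$ be the distance to the right wall. Then $c-3L\leq\sum_n\delta_n\leq c$, and
\begin{equation}\label{gap}
G_n=G_{n-1}-\delta_n-\epsilon_n+\alpha_n-\beta_n .
\end{equation}
Clipping moves the walk toward zero, so $X_n^\pm\leq Y_n^\pm\leq X_{n-1}^\pm+1$. In particular, the walk cannot reach a wall within $L$ steps from the other side of zero.

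\emph{Step 1: the wall is slow.} We show that
\begin{equation}\label{slow}
w_{n-\ell}-w_n\leq\sqrt\ell\qquad\text{for }\ell\leq\min(n,L).
\end{equation}
Let $s=n-\ell$, $\Delta=w_s-w_n$ and $P=\sum_{k=s+1}^n\alpha_k$, so that $\E P=\Delta$. If $X_s\leq0$, then $P=0$. If $X_s>0$, then $\beta_k=0$ for $s<k\leq n$. If moreover $P>0$, the last $k\leq n$ with $\alpha_k>0$ satisfies $w_k=X_s+B_k-B_s-P$. In all cases,
\[
P\leq\mathbf 1\{X_s>0\}\Big(\Delta+\max_{s\leq k\leq n}(B_k-B_s)\Big).
\]
The maximum is independent of $X_s$. By the reflection principle, its mean is at most $\E|B_\ell|\leq\sqrt\ell$. As $\Prob(X_s>0)\leq1/2$, we get $\Delta\leq(\Delta+\sqrt\ell)/2$, which is \eqref{slow}.

Call $n$ a \emph{hit} if $\alpha_n>0$; then $G_n=0$. We have $\alpha_n=(\epsilon_n+\delta_n-G_{n-1})^+$, and $\delta_n\leq1$ by \eqref{slow}. So at a hit, $\epsilon_n=1$ and
\begin{equation}\label{hit}
\alpha_n+G_{n-1}=1+\delta_n\leq2 .
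\end{equation}
Multiplying by $\alpha_n$ and taking expectations gives
\begin{equation}\label{deficit}
\Var\alpha_n=\delta_n-\E[\alpha_nG_{n-1}].
\end{equation}

\emph{Step 2: the walk is rarely near the wall.} Suppose $G_n\leq m$. Then $X_n>L$, so $n>L$, and $\beta_k=0$ for $n-L<k\leq n$. By \eqref{gap} and \eqref{slow}, $m\geq G_n\geq B_{n-\ell}-B_n-\sqrt\ell$ for every $\ell\leq L$. Reversing time, we obtain
\[
\Prob(G_n\leq m)\leq\rho_{m,L}:=\Prob\big(B_\ell\leq m+\sqrt\ell\ \ \forall\ell\leq L\big).
\]
For fixed $m$, the law of the iterated logarithm gives $\rho_{m,L}\to0$ as $L\to\infty$.

\emph{Step 3: bounding $\sum_n\alpha_nG_{n-1}$.} After a hit at $s$, for up to $m$ steps and strictly before the next hit, \eqref{gap} gives
\begin{equation}\label{excursion}
G_k=(B_s-B_k)-(w_s-w_k)\leq m .
\end{equation}
First consider a hit $n$ whose preceding hit $s$ satisfies $n-s\leq m$. If $G_{n-1}>0$, then the integer $B_s-B_{n-1}$ is at least $1$, so \eqref{hit} and \eqref{excursion} give $\alpha_n\leq w_s-w_n$. Whether or not $G_{n-1}>0$, it follows that
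\[
\alpha_nG_{n-1}\leq2\sum_{k=s+1}^n\delta_k\mathbf 1\{G_k\leq m\}.
\]
The ranges $(s,n]$ are disjoint. By Step 2, such hits contribute at most $2\rho_{m,L}\,c$ in expectation.

Any other hit contributes at most $1$, by \eqref{hit}. Unless it is the first hit, it is the successor of a hit $s$ that was followed by $m$ steps without a hit. By \eqref{excursion}, this requires $B_k\leq B_s$ for $s<k\leq s+m$. That event is independent of the first $s$ steps, and its probability $q_m$ tends to zero as $m\to\infty$. Moreover, a hit at $s$ followed by $\epsilon_{s+1}=1$ forces $\alpha_{s+1}\geq1$, so $\Prob(s\text{ is a hit})\leq2\delta_{s+1}$. The expected number of these other hits is thus at most $1+2q_mc$.

Summing \eqref{deficit} now yields
\[
\sum_{n\leq n_\star}\Var\alpha_n\geq(1-2\rho_{m,L}-2q_m)\,c-3L-1 .
\]
Divide by $c$, and let $c\to\infty$, then $L\to\infty$, then $m\to\infty$.
\end{IEEEproof}

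The first inequality in the next lemma appears in \cite{hlpr}. We include a short proof.

\begin{lemma}\label{heat}
For $t\geq2$ and all $y$, we have $\E g_t(y+\epsilon)\geq g_{t-1}(y)$. If $|y|\leq\sqrt t$, the two sides differ by at most $Ct^{-3/2}$, where $C$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
Since $F''(z)=-e^{z^2/2}$,
\[
F(z)=1-\sum_{k\geq1}\frac{z^{2k}}{(2k-1)2^kk!}.
\]
Let $Z$ be standard normal. Expanding the powers shows that $\E(y+\epsilon)^{2k}\leq\E(y+Z)^{2k}$. Hence $\E g_t(y+\epsilon)\geq\E g_t(y+Z)$.

We claim that $\E g_t(y+Z)=g_{t-1}(y)$. Both sides are even in $y$. Their second derivatives agree, because
\[
\E\big[t^{-1/2}e^{(y+Z)^2/(2t)}\big]=(t-1)^{-1/2}e^{y^2/(2(t-1))}.
\]
They also agree at $y=0$, where the binomial series gives $\E F(Z/\sqrt t)=\sqrt{1-1/t}$. This proves the claim and the inequality.

For the error bound, treat $t$ as a real variable. The identity $F-zF'+F''=0$ gives $\partial_tg=-\frac12\partial_y^2g$. Hence
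\[
4\,\partial_t^2g=\partial_y^4g=t^{-3/2}F^{(4)}(y/\sqrt t)/I(\gamma).
\]
By Taylor's theorem, $\E g_t(y+\epsilon)$ and $g_{t-1}(y)$ both equal $g_t(y)+\frac12g_t''(y)+O(t^{-3/2})$, uniformly for $|y|\leq\sqrt t$.
\end{IEEEproof}

\end{document}
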